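\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof#1: }}
\begin{document}

\title{Efficient prediction of a stationary process\\ over an entire interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional autoregression treats the prediction of a continuous time process over an interval as an ill-posed problem, with nonparametric rates. We show that the best predictor can be learned from $n$ pieces of one path at the parametric rate $1/n$, for every stationary Gaussian process whose spectral density is comparable to some unknown power. Least squares on overlapping windows does this without any penalty, obeys a central limit theorem in norm and attains the exact local minimax bound. We also prove a sharp lower bound on principal component prediction for general stationary processes, and deduce the exact gain from derivatives in the functional autoregression of delay equations. For the Wong process this gain is a factor $\sqrt2$.
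\end{abstract}

\section{Introduction}

Let $(\xi(t),t\in\R)$ be a stationary process of unknown law. One path is observed for a long time, and we wish to forecast it over the next interval of length $\delta$. The functional approach of Bosq (2000) cuts the path into curves
\[
X_{i+1}(t)=\xi(i\delta+t),\qquad 0\le t\le\delta,
\]
and regresses each curve on its predecessors in a Hilbert space. This requires inverting a compact covariance operator, hence a truncation or a penalty. Mas and Pumo (2007) proposed to improve the forecast through the ARHD model $X_{i+1}=\phi(X_i)+\Psi(X_i')+\varepsilon_{i+1}$, an autoregression in a Sobolev space. Their main example is the stationary Wong process. Their work raises two questions. How well can the best predictor of such a process be learned? And how much do the derivatives contribute?

The available answers to the first question are nonparametric. Mas (2007) showed that the usual estimate of the autoregression operator has no limit law in norm, and found a limit law for the forecast at a rate slower than $\sqrt n$. Kargin and Onatski (2008) replaced principal components by predictive factors. Mas and Roche (2026) obtained minimax rates, slower than $1/n$, over regularity classes of operators. These results concern general sequences of curves and assume a bounded operator. They do not cover the Wong process, whose predictor evaluates a derivative at an endpoint; see Kneip and Liebl (2020) for this boundary phenomenon. On the second question, Rossi and Villa-Vialaneix (2011) proved that methods based on derivatives are consistent, but we know of no exact evaluation of the gain. Mas and Pumo (2009) list the links between functional autoregressions and stochastic differential equations as an open issue.

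Our main result is that, for a large nonparametric class of stationary Gaussian processes, the inverse problem costs nothing in rate. The excess risk can be made of order $1/n$, and we find the optimal limit law and constant (Theorems \ref{rate}--\ref{eff}). The smoothness of the paths is unknown, the spectral density need not be continuous, and no autoregressive equation is assumed.

The reason is the following. A regression on $k$ features of disjoint curves has a variance of order $k/n$, because sampling once per period folds the frequencies of every feature onto those of the error. When all shifted windows are used, a feature and the error interact only at their common frequencies. The spectral densities of a whole orthonormal basis of features add up to a bounded function, so infinitely many regressors have a finite total cost.

The estimate itself is old: it is the direct multistep autoregression of Bhansali (1996) and Ing (2004), applied to a fine grid, and the classical variance formulas suggest the order $1/n$. But the theory of long autoregressions (Berk (1974), Bhansali (1978)) treats a fixed series with spectral density bounded away from zero, and far fewer lags than observations. Here there are about $N$ lags for $nN$ observations, $N$ is much larger than $n$, and the condition number diverges. For scalar functionals of a spectral density, efficiency bounds go back to Hasminskii and Ibragimov (1986).

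The second question is answered in Theorems \ref{univ} and \ref{delay}. The first bounds the loss of principal component prediction from below, with a sharp constant and without any assumption on the shape of the spectrum. The second shows that, for a delay equation of order $p$, using $m<p$ derivatives multiplies the best attainable excess risk of a spectrally regularized functional autoregression by exactly $\sqrt{1-m/p}$.

Section 2 gives the setting and Section 3 the main results. Section 4 deals with derivatives and Section 5 with the Wong process. All proofs are in Section 6.

\section{The model}

The process $\xi$ is real, centred, weakly stationary and continuous in mean square, with covariance $r$. For a random variable we write $\|F\|^2=EF^2$. Operator and Hilbert--Schmidt norms are denoted by $\|\cdot\|_\infty$ and $\|\cdot\|_2$.

Fix an integer $q\ge1$, and let $L=q\delta$ and $I=[-L,0]$. Let $H$ be the closed linear span of $\{\xi(x),x\in I\}$ and $P$ the orthogonal projection onto $H$. For $0\le t\le\delta$ set
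\[
\xi^*(t)=P\xi(t),\qquad e_t=\xi(t)-\xi^*(t),\qquad
v=\max_t\|e_t\|^2,\qquad s^2=\int_0^\delta\|e_t\|^2dt .
\]
Thus $\xi^*$ is the best linear predictor of a curve from the $q$ previous ones, the target of any ARH($q$) or ARHD method. A \emph{predictor} is an element $b$ of $L^2((0,\delta);H)$, and its excess risk is
\[
\cE(b)=\int_0^\delta\|b(t)-\xi^*(t)\|^2dt=\int_0^\delta\|b(t)-\xi(t)\|^2dt-s^2 .
\]
When $b$ is estimated, its coefficients are held fixed in this formula: it is evaluated on an independent copy of $\xi$.

In Section 3 we assume, for some unknown $\alpha>1/2$ and $A\ge1$,
\[
\mathbf{H1}:\ \xi\text{ is Gaussian},\quad r(t)=\frac1{2\pi}\int e^{it\omega}f(\omega)d\omega,\quad
A^{-1}\le(1+\omega^2)^\alpha f(\omega)\le A .
\]
This covers the Ornstein--Uhlenbeck, Wong and Mat\'ern spectra, and their products with any even measurable function bounded away from $0$ and $\infty$.

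For $F$ in the closed span of the whole process, $F_\tau$ is its shift by time $\tau$, and $u_F(x)=E[F\xi(x)]$. Its transfer function $\hat F$ is its image under the isometry $\xi(t)\mapsto e^{it\omega}$ into $L^2(f\,d\omega/2\pi)$. Predictors are identified with their transfer functions when we compare different densities.

\section{Definition of the estimate and convergence}

Let $N$ be a power of two, $h=\delta/N$, $T=n\delta$ and $t_N=h\lceil t/h\rceil$. We observe $\xi$ at the multiples of $h$ in $[-L,T+\delta]$. Put $\mathbf x_\tau=(\xi(\tau-jh))_{0\le j\le qN}$. Sums over $\tau$ run through $h,2h,\dots,T$.

\begin{definition}
The overlapping least squares predictor is $\tilde b_n(t)=\tilde c(t)^\top\mathbf x_0$, where $\tilde c(t)$ is the vector of least norm minimizing
\[
\sum_\tau\big(\xi(\tau+t_N)-c^\top\mathbf x_\tau\big)^2 .
\]
\end{definition}

\subsection{Rate and limit law}

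\begin{theorem}\label{rate}
Under $\mathbf{H1}$ there are $C,\gamma>0$, depending only on $\alpha,A,q,\delta$, such that for all $n$, $N$ and $x>0$,
\[
\PP\Big(\cE(\tilde b_n)>\frac xn+CN^{-\gamma}\Big)\le\frac Cx+\frac{C\log(2N)}{\sqrt n}.
\]
\end{theorem}

So $N$ does not have to balance a bias against a variance. The rate is $1/n$, uniformly in $f$ and for all $\alpha$ and $A$ at once, as soon as
\[
\mathbf{H2}:\ \log N/\log n\to\infty,\qquad \log N/\sqrt n\to0 .
\]
For a given class, any large enough power of $n$ also works, here and below.

Let $(z_j)$ be the orthonormal basis of $H$ obtained by Gram--Schmidt from the values of $\xi$ on the successive dyadic grids of $I$. Its first $d=qN+1$ elements span the same space $H_N$ as the coordinates of $\mathbf x_0$. Set
\[
K(\omega)=\sum_{j\ge1}|\hat z_j(\omega)|^2 .
\]
This function does not depend on the basis, and $Kf$ is bounded by Lemma \ref{chris}. With a real white noise $\mathbb W$ on $\R$, define
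\[
\G(t)=\sum_j\G_j(t)z_j,\qquad
\G_j(t)=\frac1{\sqrt\pi}\int\re\big(\hat e_t\,\overline{\hat z_j}\big)f\,d\mathbb W .
\]
This is a Gaussian element of $L^2((0,\delta);H)$, because
\begin{equation}\label{V}
V:=E\|\G\|^2=\frac1\pi\sum_j\int_0^\delta\!\!\int\big[\re(\hat e_t\overline{\hat z_j})\big]^2f^2\,d\omega\,dt\le2s^2\sup Kf .
\end{equation}
Moreover $V>0$. Otherwise $\re(\hat e_te^{-ix\omega})$ would vanish for all $x\in I$, forcing $e_t=0$, whereas $\mathbf{H1}$ makes $\xi$ purely nondeterministic.

\begin{theorem}\label{clt}
Under $\mathbf{H1}$ and $\mathbf{H2}$, $\sqrt T(\tilde b_n-\xi^*)$ converges in distribution to $\G$ in $L^2((0,\delta);H)$. In particular $T\cE(\tilde b_n)$ converges in distribution to $\|\G\|^2$.
\end{theorem}

\subsection{Efficiency}

Let $\mathcal G$ be the space of bounded even real functions with compact support. For $g\in\mathcal G$, the index $(n,g)$ refers to the spectral density $f(1+g/\sqrt T)$.

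\begin{theorem}\label{eff}
Assume $\mathbf{H1}$. For any predictors $b_n$ estimated from the continuous record of $\xi$ on $[-L,T+\delta]$, and any $x>0$,
\[
\sup_{\mathcal G_0\subset\mathcal G\text{ finite}}\ \liminf_{n\to\infty}\ \max_{g\in\mathcal G_0}\
E_{n,g}\min\{T\cE_{n,g}(b_n),x\}\ \ge\ E\min\{\|\G\|^2,x\}.
\]
Under $\mathbf{H2}$, equality holds for $b_n=\tilde b_n$.
\end{theorem}

Letting $x\to\infty$ identifies $V/T$ as the local minimax risk. No use of derivatives, bases or penalties can improve on $\tilde b_n$ in this sense.

\begin{remark}
The three theorems use stationarity under all time shifts, and observations without noise. They make no claim about seasonal covariances or general sequences of curves, and so do not conflict with the lower bounds of Mas and Roche (2026).
\end{remark}

\section{The role of the derivatives}

\subsection{A bound for general stationary processes}

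We now drop $\mathbf{H1}$, fix an integer $m\ge0$, and assume only
\[
\mathbf{H3}:\ \xi\text{ is $m$ times differentiable in mean square, and }v>0 .
\]
Then $X=\xi|_I$ is a random element of the Sobolev space $W=W^m(I)$, with inner product $\sum_{l\le m}\int_Iu_1^{(l)}u_2^{(l)}$. The case $m=0$ is the ARH setting and $m=1$ is the ARHD setting. Let $\Gamma$ be the covariance operator of $X$ on $W$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $R_k$ be the excess risk of the best linear predictor based on the first $k$ principal components.

\begin{theorem}\label{univ}
Under $\mathbf{H3}$ all the $\lambda_k$ are positive, and
\[
\limsup_{k\to\infty}kR_k\ \ge\ \frac{Lv}{\pi^2}\,\limsup_{k\to\infty}\frac{\log(1/\lambda_k)}{\log k}\ \ge\ \frac{Lv}{\pi^2}.
\]
\end{theorem}

Fast decay of the eigenvalues helps to represent a curve, but it raises this bound. If the decay is faster than every power, $kR_k$ is unbounded. Derivatives can help by slowing the decay, and the next result shows that this accounts for their whole effect on delay equations.

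\subsection{Delay equations}

Let $p>m$ be an integer, $\sigma>0$, and $\varrho_0,\dots,\varrho_{p-1}$ finite signed measures on $[0,\delta]$. Suppose that $\chi(z)=z^p-\sum_lz^l\int e^{-zu}\varrho_l(du)$ has no zero with $\re z\ge0$. With $\cB$ a Brownian motion, assumption $\mathbf{H4}$ is that $q=1$ and that $\xi$ is the stationary solution of
\[
d\xi^{(p-1)}(t)=\sum_{l<p}\int\xi^{(l)}(t-u)\varrho_l(du)\,dt+\sigma\,d\cB(t).
\]
Then $f=\sigma^2|\chi(i\omega)|^{-2}$, so $\mathbf{H1}$ holds with $\alpha=p$. Put $a=2(p-m)$.

Write $(x\otimes y)u=\langle x,u\rangle y$. The functional autoregressive estimates are
\[
B_{n,w}=\Delta_n\Gamma_n^{-1}w(\Gamma_n):W\to L^2(0,\delta),\qquad
\Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\quad\Delta_n=\frac1n\sum_{i=1}^nX_i\otimes X_{i+1},
\]
with the inverse taken on the range of $\Gamma_n$. We write $\cE(B)$ for $\cE(BX)$. Let $\mu_n=(n^{-1}\log^3n)^a$. A \emph{filter} is a nondecreasing function $w:[0,\infty)\to[0,1]$ with $w(y)\le n^{-1/4}y/\mu_n$ for $y<\mu_n$. This includes truncation at any level $y\ge\mu_n$, and ridge regression with any penalty above $n^{1/4}\mu_n$. The best levels turn out to be of the much larger order $n^{-a/2}$.

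\begin{theorem}\label{delay}
Assume $\mathbf{H4}$.

(i) $\lambda_k\sim\sigma^2(\delta/\pi k)^a$ and $kR_k\to a\delta v/\pi^2$. Thus the first inequality of Theorem \ref{univ} is an equality.

(ii) In probability,
\[
\sqrt n\inf_{y\ge\mu_n}\cE(B_{n,1_{[y,\infty)}})\to\frac2\pi\sqrt{a\delta vs^2},\qquad
\sqrt n\inf_{w\text{ filter}}\cE(B_{n,w})\to\frac12\sqrt{a\delta vs^2}.
\]
\end{theorem}

The infima are taken sample by sample, so they bound every data-driven choice of filter. The doubly penalized estimate of Mas and Pumo (2007) is not of the form $B_{n,w}$; it falls under Theorem \ref{eff} only.

\section{An example: the Wong process}

The Wong process satisfies $\mathbf{H4}$ with $\chi(z)=(z+\sqrt3)(z+1/\sqrt3)$ and $\sigma^2=8/\sqrt3$. One finds $\|e_t\|^2=(1-e^{-2t/\sqrt3})^3$. The variables $\xi(-\delta)$ and $\xi'(-\delta)$ are orthonormal, and their orthogonal complement in $H$ is spanned by the increments of $\cB$ on $I$. Hence $K=1+\omega^2+\delta/f$, and $\delta\le Kf\le\delta+8/\sqrt3$.

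Since $e_t$ is orthogonal to the whole past, Parseval's identity gives $\int(\hat e_t\overline{\hat z_j}f)^2=0$. So (\ref{V}) becomes $V=\frac1{2\pi}\iint|\hat e_t|^2Kf^2$, and
\[
\frac{s^2}n\le\frac VT\le\Big(1+\frac8{\sqrt3\,\delta}\Big)\frac{s^2}n .
\]
For the value $\delta=1.8348$ used by Mas and Pumo, $v\approx0.681$ and $s^2\approx0.541$. Our theorems give the following asymptotic values.

\begin{center}
\begin{tabular}{|l|c|}\hline
Predictor & Excess risk\\\hline
Best truncation in $L^2$ & $1.05/\sqrt n$\\
Best truncation in $W^1$ & $0.74/\sqrt n$\\
Best filter in $W^1$ & $0.58/\sqrt n$\\
Overlapping least squares (mean of the limit law) & at most $1.91/n$\\\hline
\end{tabular}
\end{center}

Using the derivative is worth doubling the sample size. Using the overlapping windows is worth squaring it, up to a constant.

\section{Proofs}

Three lemmas are needed for Section 3. The letter $C$ denotes constants that may change from line to line.

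\begin{lemma}\label{gauss}
Let $Z$ be a centred Gaussian Hilbert--Schmidt operator with $\|EZ^*Z\|_\infty\le1$ and $E\|Z\|_2^2\le D$. Suppose that $\|EZZ^*\|_\infty\le\epsilon\le1$ and that $E\langle Z,Y\rangle_2^2\le\epsilon\|Y\|_2^2$ for all $Y$. Then
\[
E\|Z^*Z-EZ^*Z\|_\infty\le C\sqrt\epsilon\,\log(2+D).
\]
\end{lemma}

\pf{}Write $Z=\sum\gamma_iA_i$ with independent standard normal $\gamma_i$, and let $Z'$ be an independent copy. By Jensen's inequality and a rotation of $(Z,Z')$ through $\pi/4$, the left side is at most $E\|Z^*Z-Z'^*Z'\|_\infty\le2E\|Z^*Z'\|_\infty$.

For $\ell\ge2$, the noncommutative Khintchine inequality (Lust-Piquard (1986)) bounds the $L^\ell$ norm of the Schatten $\ell$-norm of $\sum\gamma_iM_i$ by $C\sqrt\ell$ times the larger Schatten $\ell$-norm of the block row and block column $(M_i)$. We apply it twice, as in Haagerup and Pisier (1993). This bounds $E\|Z^*Z'\|_\infty$ by $C\ell$ times the largest Schatten $\ell$-norm of four arrangements of the blocks $M_{ik}=A_i^*A_k$: one row, one column, the matrix $[M_{ik}]$ and the matrix $[M_{ki}]$.

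Each has squared Hilbert--Schmidt norm $\tr(EZZ^*)^2\le\epsilon D$. The row and the column have squared operator norm $\|\sum_kA_k^*(EZZ^*)A_k\|_\infty\le\epsilon$. The third has operator norm $\|EZZ^*\|_\infty\le\epsilon$. For the fourth, take vectors $x_i,y_k$ and an orthonormal basis $(o_j)$. Put $Y_j=\sum_i\langle x_i,o_j\rangle A_i$ and $Y'_j=\sum_k\langle y_k,o_j\rangle A_k$. Then
\[
\sum_{i,k}\langle A_kx_i,A_iy_k\rangle=\sum_{j,j'}\langle Y'_{j'}o_j,Y_jo_{j'}\rangle
\le\Big(\sum\|Y_j\|_2^2\sum\|Y'_j\|_2^2\Big)^{1/2}\le\epsilon\Big(\sum|x_i|^2\sum|y_k|^2\Big)^{1/2}.
\]
So all four Schatten norms are at most $\sqrt\epsilon D^{1/\ell}$. Take $\ell=2+\log(2+D)$. \hfill$\square$

\begin{lemma}\label{chris}
Assume $\mathbf{H1}$. Let $K_J$ be the analogue of $K$ for a bounded interval $J$. Let $\vartheta\in C_c^\infty$ equal $1$ on $J$, with Fourier transform $\hat\vartheta$. Then $K_J$ is continuous and
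\begin{equation}\label{KJ}
K_J(\omega)\le\frac1{2\pi}\int\frac{|\hat\vartheta(x)|^2}{f(\omega+x)}dx .
\end{equation}
In particular $K(\omega)\le C(1+\omega^2)^\alpha$.
\end{lemma}

\pf{}For a complex combination $F$ of the $\xi(t)$, $t\in J$, Fourier inversion gives $\hat F(\omega)=\frac1{2\pi}\int\hat F(\omega+x)\hat\vartheta(x)dx$. By Cauchy--Schwarz, evaluation at $\omega$ extends to a bounded functional whose squared norm is at most the right side of (\ref{KJ}). This squared norm is $K_J(\omega)$. It is continuous because $\omega\mapsto\hat\vartheta(\cdot-\omega)$ is continuous in $L^2(1/f)$. Finally $1+(\omega+x)^2\le2(1+\omega^2)(1+x^2)$. \hfill$\square$

\medskip
Let $[\varphi]_h=\sum_{l\in\mathbb Z}\varphi(\cdot+2\pi l/h)$. Under $\mathbf{H1}$, $[f]_h\le C(1+\omega^2)^{-\alpha}$ on $[-\pi/h,\pi/h]$. For $j\le d$ the function $\hat z_j$ has period $2\pi/h$. So, with $K^{>k}=\sum_{j>k}|\hat z_j|^2$, there is a constant $M$ such that for all $k\ge0$ and $N$,
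\begin{equation}\label{alias}
\sum_{k<j\le d}\big[|\hat z_j|^2f\big]_h(\omega)\le CK^{>k}(\omega)(1+\omega^2)^{-\alpha}\le M,\qquad|\omega|\le\pi/h .
\end{equation}

\begin{lemma}\label{bias}
Let $P_N$ be the projection onto $H_N$ and $b^N(t)=P_N\xi(t_N)$. Under $\mathbf{H1}$, $\cE(b^N)\le CN^{-\gamma}$, with $C,\gamma>0$ depending only on $\alpha,A,q,\delta$.
\end{lemma}

\pf{}For real $\kappa$, let $W^\kappa(I)$ be the space of restrictions to the interior of $I$ of the Sobolev space $W^\kappa(\R)$. Its dual is the space $W_I^{-\kappa}$ of elements of $W^{-\kappa}(\R)$ supported by $I$, in which $C_c^\infty(-L,0)$ is dense. Both families are complex interpolation scales (Triebel (1978)). By $\mathbf{H1}$, $\varphi\mapsto\xi[\varphi]=\int\varphi\xi$ extends to an isomorphism of $W_I^{-\alpha}$ onto $H$.

The map $\varphi\mapsto(r*\varphi)|_I$ is bounded from $W_I^{\kappa-\alpha}$ to $W^{\kappa+\alpha}(I)$ for every $\kappa$. It is coercive, hence invertible, for $\kappa=0$. By the theorem of Shneiberg (1974), an operator bounded between two complex interpolation scales and invertible at an interior point is invertible nearby; the neighbourhood and the bounds depend only on the norms involved. Fix such a $\kappa\in(0,\alpha-1/2)$, so that also $r\in W^{\kappa+\alpha}(\R)$. If $\xi^*(t)=\xi[\varphi_t]$, then $r*\varphi_t=r(\cdot-t)$ on $I$. Hence $\varphi_t$ is bounded in $W_I^{\kappa-\alpha}$, uniformly in $t$.

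Let $F\in H$ be a unit vector orthogonal to $H_N$. Then $u_F$ is bounded in $W^\alpha(\R)$, hence H\"older of order $\beta=\min(\alpha-\frac12,\frac12)$, and it vanishes on the grid. So $\|u_F\|_{L^2(I)}\le CN^{-\beta}$. By interpolation,
\[
|E[F\xi^*(t)]|=|\langle\varphi_t,u_F\rangle|\le C\|u_F\|_{W^{\alpha-\kappa}(I)}\le CN^{-\beta\kappa/\alpha}.
\]
This bounds $\|(P-P_N)\xi(t)\|$. Also $\|\xi(t)-\xi(t_N)\|\le CN^{-\beta}$. \hfill$\square$

\pf{ of Theorem \ref{rate}}We may assume $T\ge M$. Least squares is invariant under a change of basis of the regressors, so we use $z=(z_1,\dots,z_d)$. Put $e_t^N=\xi(t_N)-b^N(t)$ and
\[
\Sigma_n=\frac hT\sum_\tau z_\tau z_\tau^\top,\qquad
S_n(F,F')=\frac h{\sqrt T}\sum_\tau(F_\tau F'_\tau-E[FF']).
\]
When $\Sigma_n$ is invertible, the coordinates of $\sqrt T(\tilde b_n(t)-b^N(t))$ are
\begin{equation}\label{normal}
\Sigma_n^{-1}\mathbf S_n(t),\qquad\mathbf S_n(t)=\big(S_n(e_t^N,z_j)\big)_{j\le d}.
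\end{equation}

The sequence $(z_\tau)$ has a matrix spectral density, relative to normalized Lebesgue measure on $[-\pi/h,\pi/h]$. By (\ref{alias}) its trace, and so its norm, is at most $M/h$. Let $Z$ have rows $\sqrt{h/T}\,z_\tau^\top$. The bound on the trace gives $\|EZZ^*\|_\infty\le M/T$. The bound on the norm gives $E\langle Z,Y\rangle_2^2\le(M/T)\|Y\|_2^2$. By Lemma \ref{gauss},
\begin{equation}\label{Sigma}
E\|\Sigma_n-\mathrm{Id}\|_\infty\le C\log(2N)/\sqrt n .
\end{equation}

Next let $\Theta=\sum_\tau F_\tau\otimes F'_\tau$, an operator on the span of the process. Isserlis' formula gives $ES_n(F,F')^2=h^2T^{-1}(\|\Theta\|_2^2+\langle\Theta,\Theta^*\rangle_2)\le2h^2T^{-1}\|\Theta\|_2^2$. In spectral terms,
\begin{equation}\label{var}
ES_n(F,F')^2\le\frac1\pi\int_\R|\hat F(\omega)|^2f(\omega)\int_{-\pi/h}^{\pi/h}\Phi_n(\omega-\omega')\big[|\hat F'|^2f\big]_h(\omega')\,d\omega'd\omega .
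\end{equation}
Here $\Phi_n(x)=\frac{h^2}{2\pi T}|\sum_\tau e^{i\tau x}|^2$ is the Fej\'er kernel, with integral $1$ over a period. Summing over $F'=z_j$ and using (\ref{alias}),
\[
E\int_0^\delta|\mathbf S_n(t)|^2dt\le2M\int_0^\delta\|e_t^N\|^2dt\le2M\delta r(0).
\]
On the event $\|\Sigma_n-\mathrm{Id}\|_\infty\le1/2$ we have $\cE(\tilde b_n)\le8T^{-1}\int|\mathbf S_n|^2+2\cE(b^N)$. Markov's inequality, (\ref{Sigma}) and Lemma \ref{bias} conclude. \hfill$\square$

\pf{ of Theorem \ref{clt}}For later use we let the density be $f_n=f(1+g/\sqrt T)$ with $g\in\mathcal G$ fixed. By (\ref{normal}), (\ref{Sigma}), Lemma \ref{bias} and $\mathbf{H2}$, it suffices to prove that $\mathbf S_n$, completed by zeros, converges in distribution to $(\G_j)$ in $L^2((0,\delta);\ell^2)$.

Realize all these processes as moving averages of one Brownian motion, with kernels whose Fourier transforms are $\sqrt{f_n}$. Since $f_n/f\to1$ uniformly, each $z_j$ computed under $f_n$ converges in mean square to its value under $f$. Likewise each $K^{>k}=K-\sum_{j\le k}|\hat z_j|^2$ converges locally uniformly. With Lemma \ref{bias} we also get $\int\|e^N_t-e_t\|^2dt\to0$, where $e_t$ is computed under $f$.

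\emph{Tails.} The kernels $\Phi_n$ form an approximate identity, and $K^{>k}$ is continuous. So (\ref{alias}), (\ref{var}) and dominated convergence give
\[
\limsup_n\sum_{k<j\le d}\int_0^\delta ES_n(e_t^N,z_j)^2dt\le C\int_0^\delta\!\!\int|\hat e_t|^2f\,K^{>k}(1+\omega^2)^{-\alpha}d\omega\,dt .
\]
The right side tends to $0$ as $k\to\infty$, by Lemma \ref{chris} and dominated convergence.

\emph{The first $k$ coordinates.} Set $S(F,F')=\pi^{-1/2}\int\re(\hat F\overline{\hat F'})f\,d\mathbb W$. Both $S_n$ and $S$ are symmetric and bilinear. By (\ref{var}), their variances are at most $2\|F\|^2$ times the supremum of the periodized spectral density of $(F'_\tau)$; for $S$ the periodization can be omitted. Call a variable \emph{simple} if it is a Wiener integral of a function in $C_c^\infty$. Simple variables are dense, and their periodized spectral densities are bounded uniformly in $h\le\delta$.

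By (\ref{alias}) we may first replace $e^N_t$ and $e_t$ by one finite sum $\sum_l\varphi_l(t)F^l$ with simple $F^l$. By symmetry we may then replace $z_1,\dots,z_k$ by simple variables. The mean square errors, in $S$ and in $S_n$ for large $n$, are as small as we wish. It remains to prove the joint convergence of $S_n(F,F')$ to $S(F,F')$ for finitely many simple pairs.

For such a pair, the sums $h\sum_{(i-1)\delta<\tau\le i\delta}F_\tau F'_\tau$ form a stationary sequence with a fixed finite range of dependence. They converge in mean square to the corresponding integrals as $h\to0$. So $S_n(F,F')=T^{-1/2}\int_0^T(F_\tau F'_\tau-E[FF'])d\tau+o_\PP(1)$, and the central limit theorem for finitely dependent sequences applies. By Isserlis' formula and Parseval's identity the limit variance is
\[
\frac1{2\pi}\int\big(|\hat F\overline{\hat F'}|^2+(\hat F\overline{\hat F'})^2\big)f^2=\frac1\pi\int\big[\re(\hat F\overline{\hat F'})\big]^2f^2 .
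\]
The same computation identifies the covariances with those of $S$. \hfill$\square$

\pf{ of Theorem \ref{eff}}The previous proof gives the equality for $\tilde b_n$. For the lower bound let $J=[-L,T+\delta]$, and let $P_J$ project onto the span of $\xi$ on $J$. We let $g$ act by multiplication on transfer functions. Denote by $\kappa_i$ the eigenvalues of $T^{-1/2}P_JgP_J$. Then $\max|\kappa_i|\to0$, and
\[
\mathcal I_n(g):=\frac12\sum\kappa_i^2\le\frac1{2T}\tr(P_Jg^2P_J)=\frac1{4\pi T}\int g^2K_Jf .
\]
Apply (\ref{KJ}) to $\vartheta(\cdot/T)$, where $\vartheta=1$ near $[0,1]$. This gives
\[
\frac{K_J(\omega)f(\omega)}T\le\frac1{2\pi}\int|\hat\vartheta(x)|^2\frac{f(\omega)}{f(\omega+x/T)}dx .
\]
Translation is continuous in $L^1_{\rm loc}$, and $\int\vartheta^2$ may be taken close to $1$. By dominated convergence, $\limsup\mathcal I_n(g)\le\frac1{4\pi}\int g^2$.

The coordinates $\gamma_i$ of the data in the eigenbasis are independent and normal, with variances $1$ under $f$ and $1+\kappa_i$ under the alternative. The log-likelihood ratio is therefore
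\[
\frac12\sum\Big(\frac{\kappa_i\gamma_i^2}{1+\kappa_i}-\log(1+\kappa_i)\Big)=\frac12\sum\kappa_i(\gamma_i^2-1)-\frac12\mathcal I_n(g)+o_\PP(1).
\]
The first term on the right is linear in $g$, with variance $\mathcal I_n(g)$. By Lindeberg's theorem it is asymptotically normal along any subsequence on which this variance converges.

Choose $g_l\in\mathcal G$ such that $(g_l/\sqrt{4\pi})$ is an orthonormal basis of the even functions in $L^2(\R)$. Restrict to $g=\sum_{l\le k}\theta_lg_l$. As a quadratic form in $\theta$, $\mathcal I_n<(1+\eta_n)\mathrm{Id}$ for some $\eta_n\to0$. Give the statistician an extra independent normal vector with mean $\theta$ and precision matrix $(1+\eta_n)\mathrm{Id}-\mathcal I_n$. The enlarged experiment is locally asymptotically normal with identity information.

By the normal equations, the best predictor under $f(1+\epsilon g)$ is
\[
\xi^*(t)+\epsilon(\mathrm{Id}+\epsilon PgP)^{-1}P(ge_t).
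\]
Its derivative at $\epsilon=0$ is $\dot b(g)=(P(ge_t))_t$, with coordinates $\frac1{2\pi}\int g\re(\hat e_t\overline{\hat z_j})f$. Norms under $f$ and under $f(1+g/\sqrt T)$ agree up to a factor $1+o(1)$.

We now use the H\'ajek--Le Cam theorem (van der Vaart and Wellner (1996), Theorem 3.11.5). In a locally asymptotically normal experiment, it bounds the local minimax risk of a differentiable parameter, for a subconvex loss, from below by the expected loss of the derivative applied to a standard normal vector. Here the bound is $E\min\{\|\sum_{l\le k}\gamma'_l\dot b(g_l)\|^2,x\}$, with independent standard normal $\gamma'_l$. Take $\gamma'_l=(4\pi)^{-1/2}\int g_l\,d\mathbb W$. Since $\re(\hat e_t\overline{\hat z_j})f$ is even, the sum converges in mean square to $\G$ as $k\to\infty$. \hfill$\square$

\bigskip
We turn to Section 4 and assume $\mathbf{H3}$. The normalized principal component scores $y_j$, for $\lambda_j>0$, form an orthonormal basis of $H$. They diagonalize the form $F\mapsto\|u_F\|_W^2$, with eigenvalues $\lambda_j$. For $U\in H$ and $\lambda>0$ put
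\begin{align}
p_\lambda(U)&=\inf_{u\in W}\big\{\|U-\langle X,u\rangle_W\|^2+\lambda\|u\|_W^2\big\}=\sum_j\frac{\lambda\,(E[Uy_j])^2}{\lambda+\lambda_j}\nonumber\\
&=\sup\big\{(E[UF])^2:F\in H,\ \|F\|^2+\lambda^{-1}\|u_F\|_W^2=1\big\}.\label{dual}
\end{align}
With $c_j^2=\int_0^\delta(E[\xi(t)y_j])^2dt$ we have $R_k=\sum_{j>k}c_j^2$, and
\[
\cP(\lambda):=\int_0^\delta p_\lambda(\xi^*(t))dt=\sum_j\frac{\lambda c_j^2}{\lambda+\lambda_j}=\min_B\{\cE(B)+\lambda\|B\|_2^2\}.
\]
The next lemma replaces the Wold decomposition on a finite window.

\begin{lemma}\label{wold}
Let $U,U'\in H$ satisfy $(u_U)'=-u_{U'}$ on $(-L,0)$, and suppose $\kappa=-2E[UU']>0$. There are a contraction $\mathcal J:H\to L^2(0,\infty)$ and a function $g\in W^m(\R)$ vanishing on $(-\infty,0)$ such that $\mathcal J\xi(x)=g(\cdot+x)$ for $x\in I$. Moreover $\mathcal JU\in W^1(0,\infty)$, $(\mathcal JU)'=\mathcal JU'$ and $\mathcal JU(0)=\sqrt\kappa$.
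\end{lemma}

\pf{}For $\varphi\in C_c^\infty(-L,0)$ and $\theta\in\R$, set $F=\xi[\varphi]+\theta U$ and $DF=-\xi[\varphi']+\theta U'$. Stationarity and integration by parts give $E[F\,DF]=-\theta^2\kappa/2$. If $F=0$, then $\theta=0$, and $\xi[\varphi']=0$ because $E\,\xi[\varphi']\xi[\psi]=-E\,\xi[\varphi]\xi[\psi']=0$ for all test functions $\psi$. So $D$ is a well defined, densely defined dissipative operator on $H$. By Phillips (1959), such an operator extends to the generator, still written $D$, of a strongly continuous contraction semigroup $(Z_t)$.

On the domain of $D$, the symmetric form $Q(F,F')=-E[F\,DF']-E[F'DF]$ is nonnegative, and $Q(U,U)=\kappa$. Put $\mathcal JF(t)=Q(Z_tF,U)/\sqrt\kappa$. Then
\[
\mathcal JF(t)^2\le Q(Z_tF,Z_tF)=-\frac d{dt}\|Z_tF\|^2 .
\]
So $\mathcal J$ extends to a contraction, and $\mathcal JZ_tF=\mathcal JF(\cdot+t)$. This gives the assertions on $U$.

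By uniqueness for the Cauchy problem, $Z_t\xi[\varphi]=\xi[\varphi(\cdot-t)]$ as long as the support stays in $(-L,0)$. During that time $\mathcal J\xi[\varphi](t)=0$. Let $\varphi$ tend to a point mass at $x$. We obtain $Z_{-x}\xi(x)=\xi(0)$, and $\mathcal J\xi(x)=0$ on $(0,-x)$. So $g=\mathcal J\xi(0)$, extended by zero, has the required property. It belongs to $W^m(\R)$ since its translates are $m$ times differentiable in $L^2$. \hfill$\square$

\begin{proposition}\label{key}
In the setting of Lemma \ref{wold}, for all $c,\lambda>0$,
\[
\Lambda_c(\lambda):=\sum_{j\ge1}\frac{L\log(1+\lambda/\lambda_j)}{\pi^2(j+2m)^2+c^2L^2}<\infty,\qquad
p_\lambda(U)+\frac{p_\lambda(U')}{c^2}\ge\kappa\,\frac{1-e^{-2c\Lambda_c(\lambda)}}{2c}.
\]
\end{proposition}

\pf{}The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $\mathbb H^2$ of the right half-plane. Let $\Pi$ be a real polynomial without zeros in the closed half-plane such that $|\Pi(i\omega)|^2=\sum_{l\le m}\omega^{2l}$. Let $G\in\mathbb H^2$ be the transform of $\Pi(d/dt)g$. It is not zero, since $\mathcal J\neq0$. The transform of $\mathcal J\langle X,u\rangle_W$ is $G\psi$, where
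\[
\psi(z)=\Pi(z)^{-1}\sum_{l\le m}z^l\int_Ie^{zx}u^{(l)}(x)dx ,
\]
and $\|\psi\|\le\|u\|_W$ by Cauchy--Schwarz. Define
\[
\pi_\lambda(\varphi)=\inf\{\|\varphi-G\psi\|^2+\lambda\|\psi\|^2:\ \psi,G\psi\in\mathbb H^2\}.
\]
If $\varphi_0,\varphi_1$ are the transforms of $\mathcal JU,\mathcal JU'$, then $p_\lambda(U)\ge\pi_\lambda(\varphi_0)$, $p_\lambda(U')\ge\pi_\lambda(\varphi_1)$ and $z\varphi_0-\varphi_1=\sqrt\kappa$. The map $(\psi_0,\psi_1)\mapsto(z\psi_0-\psi_1)/(z+c)$ commutes with multiplication by $G$, and its value has squared norm at most $\|\psi_0\|^2+c^{-2}\|\psi_1\|^2$. Hence
\[
p_\lambda(U)+c^{-2}p_\lambda(U')\ge\kappa\,\pi_\lambda\big((z+c)^{-1}\big).
\]

The last quantity is a classical Wiener filtering error. Let $G_\lambda$ be the outer function with $|G_\lambda|^2=|G|^2+\lambda$ on the imaginary axis. The function $(z+c)^{-1}$ is the reproducing kernel at $c$, with squared norm $1/2c$. For an admissible $\psi$ we have $G_\lambda\psi\in\mathbb H^2$. If $\rho$ is its norm, the quantity to be minimized is at least
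\[
\frac1{2c}-\frac{2\rho}{\sqrt{2c}}\Big|\frac{G(c)}{G_\lambda(c)}\Big|+\rho^2\ge\frac1{2c}\Big(1-\Big|\frac{G(c)}{G_\lambda(c)}\Big|^2\Big)\ge\frac{1-e^{-2c\Lambda^*}}{2c}.
\]
The last step is the Poisson--Jensen inequality, with
\[
\Lambda^*=\frac1{2\pi}\int\frac{\log(1+\lambda/|G(i\omega)|^2)}{\omega^2+c^2}d\omega .
\]
This integral is finite because $G$ is a nonzero element of $\mathbb H^2$.

It remains to prove $\Lambda_c\le\Lambda^*$. Let $\Gamma'$ be the covariance operator of $\Pi(d/dx)\xi$ on $L^2(I)$. Its eigenvalues $\lambda'_j$ are those of the form $\|\Pi(d/dx)u_F\|^2_{L^2(I)}$ on $H$. By Plancherel this form equals $\|u_F\|_W^2$ when the derivatives of $u_F$ of order less than $m$ vanish at both ends. These are $2m$ linear conditions, so
\begin{equation}\label{inter}
\lambda_j\ge\lambda'_{j+2m},\qquad\lambda'_j\ge\lambda_{j+2m}.
\end{equation}
Since $\mathcal J$ is a contraction, $\langle\Gamma'\varphi,\varphi\rangle\ge\frac1{2\pi}\int|G|^2|\hat\varphi|^2$. The variational formula for the inverse then gives, for $\mu>0$,
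\[
\langle(\Gamma'+\mu)^{-1}\varphi,\varphi\rangle\le\frac1{2\pi}\int\frac{|\hat\varphi|^2}{|G|^2+\mu}.
\]
Let $(\varphi_j)_{j\ge1}$ now be the sine basis of $L^2(I)$, and $d_j=((\pi j/L)^2+c^2)^{-1}$. For $\varphi$ vanishing at both ends, $(\omega^2+c^2)|\hat\varphi(\omega)|^2\le L(\|\varphi'\|^2+c^2\|\varphi\|^2)$. By duality, $\sum d_j|\hat\varphi_j(\omega)|^2\le L/(\omega^2+c^2)$. As $d_j$ decreases to $0$, Ky Fan's inequality and summation by parts yield
\[
\sum_j\frac{d_j}{\lambda'_j+\mu}\le\sum_jd_j\langle(\Gamma'+\mu)^{-1}\varphi_j,\varphi_j\rangle\le\frac L{2\pi}\int\frac{d\omega}{(|G|^2+\mu)(\omega^2+c^2)}.
\]
Integrate over $\mu\in(0,\lambda)$ and use (\ref{inter}). \hfill$\square$

\pf{ of Theorem \ref{univ}}Choose $t_0$ with $\|e_{t_0}\|^2=v$, and a smooth probability density $\theta$ supported in $(0,\epsilon)$. For $0\le t\le t_0-\epsilon$ let $U_t=\int\theta(u)\xi^*(t+u)du$ and $U'_t=\partial_tU_t$. For $x\in I$, $E[U_t\xi(x)]$ is a smooth function of $t-x$. So the pair satisfies the differential relation of Lemma \ref{wold}, with $\kappa_t=-\partial_t\|U_t\|^2$. Moreover
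\[
v_\epsilon:=\int\kappa_tdt=\|U_0\|^2-\|U_{t_0-\epsilon}\|^2\to v\qquad(\epsilon\to0).
\]
In particular some $\kappa_t$ is positive, so $\Lambda_c$ is finite and all $\lambda_j$ are positive. The inequality of Proposition \ref{key} is trivial when $\kappa_t\le0$. Integrate it in $t$, and apply Young's convolution inequality to the norm $\sqrt{p_\lambda}$:
\[
\big(1+c^{-2}\|\theta'\|_{L^1}^2\big)\cP(\lambda)\ge v_\epsilon\,\frac{1-e^{-2c\Lambda_c(\lambda)}}{2c}.
\]
Let $\Lambda(\lambda)=\sum_j\frac{\log(1+\lambda/\lambda_j)}{j(j+1)}$. As $\lambda\to0$, $\Lambda(\lambda)\to0$ and $\Lambda(\lambda)/\lambda\to\sum(j(j+1)\lambda_j)^{-1}$. This sum is infinite by Cauchy--Schwarz, since $\sum\lambda_j<\infty$. So any finite number of terms is negligible, and $\Lambda_c\sim L\Lambda/\pi^2$. Letting $\lambda\to0$, then $c\to\infty$, then $\epsilon\to0$, we obtain
\begin{equation}\label{PL}
\liminf_{\lambda\to0}\cP(\lambda)/\Lambda(\lambda)\ge Lv/\pi^2 .
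\end{equation}

Suppose that $R_k\le\rho/(k+1)$ for all large $k$. Put $x_0=0$ and $x_j=\lambda/(\lambda+\lambda_j)$. Two summations by parts give
\[
\cP(\lambda)=\sum_{k\ge0}R_k(x_{k+1}-x_k)\le O(\lambda)+\rho\sum_j\frac{x_j}{j(j+1)}=O(\lambda)+\rho\lambda\Lambda'(\lambda).
\]
Let $0<\beta<Lv/(\pi^2\rho)$. By (\ref{PL}), $\lambda\Lambda'\ge\beta\Lambda$ near $0$, so $\Lambda(\lambda)\le C\lambda^\beta$. But $\Lambda(\lambda_k)\ge(\log2)/k$. Hence $\limsup\log(1/\lambda_k)/\log k\le1/\beta$, which proves the first inequality. The second follows from $k\lambda_k\le\tr\Gamma$. \hfill$\square$

\pf{ of Theorem \ref{delay} (i)}We take $\sigma=1$; rescaling only multiplies $\mu_n$ by a constant, which plays no role in (ii). We use the standard theory of stable linear delay equations (Hale and Verduyn Lunel (1993), Gushchin and K\"uchler (2000)). It gives $\xi(t)=\int_{-\infty}^tg(t-u)d\cB(u)$, where $g$ now has Laplace transform $1/\chi$. For $0\le t\le\delta$, variation of constants gives
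\[
e_t=\int_0^tg(t-u)d\cB(u),\qquad\xi^*(t)=g(t)\xi^{(p-1)}(0)+\ell_t(X),
\]
with functionals $\ell_t$ uniformly bounded on $W^{p-1}(I)$. In particular $v=\int_0^\delta g^2$.

The symbol $|\Pi|^2f$ of $\Gamma'$ is bounded and equivalent to $|\omega|^{-a}$. By Widom (1963) this implies $\lambda'_k\sim(\delta/\pi k)^a$, and (\ref{inter}) gives the same for $\lambda_k$. Since $\int_0^\infty y^{-2}\log(1+y^a)dy=\pi/\sin(\pi/a)$, (\ref{PL}) gives the lower half of
\begin{equation}\label{Pas}
\cP(\lambda)\sim v\lambda^{1/a}/\sin(\pi/a).
\end{equation}

For the upper half put $k=p-m$ and $\rho=\lambda^{1/a}$. We need the sharp inequality
\begin{equation}\label{kol}
\psi^{(k-1)}(0)^2\le\frac\rho{\sin(\pi/a)}\int_{-\infty}^0\big((\psi^{(k)})^2+\lambda^{-1}\psi^2\big),\qquad\psi\in W^k(-\infty,0)
\end{equation}
(see Kalyabin (2004)). To check it, rescale to $\lambda=1$. Let $Q$ be the Butterworth polynomial: its zeros lie in the left half-plane, $Q(0)=1$ and $|Q(i\omega)|^2=1+\omega^{2k}$. The identity $z^{k-1}=z^k\cdot(1-1/Q)/z+z^{k-1}/Q$ expresses $\psi^{(k-1)}$ through causal filters of $\psi^{(k)}$ and $\psi$. The squared norms of their kernels add up to $\frac1\pi\int(1-\re Q^{-1})\omega^{-2}d\omega$. This is the first moment of the kernel of $1/Q$, namely $Q'(0)=1/\sin(\pi/a)$. Cauchy--Schwarz gives (\ref{kol}).

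Now let $F$ be as in (\ref{dual}), and $u=u_F$. Write $F=\int\varphi\,d\cB$, so that $u^{(p)}=\varphi+\sum_l\varrho_l*u^{(l)}$. The $u^{(l)}$, $l<p$, are bounded on $\R$ by a constant. Hence $\|u^{(p)}\|_{L^2(-\epsilon,0)}\le\|F\|+C\sqrt\epsilon$ for $\epsilon\le\delta$. Since $\|u\|_W\le\rho^k$, interpolation gives $\|u\|_{W^{p-1}(I)}\le C\rho$. Apply (\ref{kol}) to $u^{(m)}$ times a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ before $-\epsilon$:
\[
u^{(p-1)}(0)^2\le\rho\,(1+C\sqrt\epsilon+C_\epsilon\rho)/\sin(\pi/a).
\]
Also $\ell_t(u)=O(\rho)$. So $p_\lambda(\xi^*(t))\le\rho\,(g(t)^2/\sin(\pi/a)+o(1))$ uniformly in $t$, and (\ref{Pas}) follows.

Karamata's Tauberian theorem for Stieltjes transforms turns (\ref{Pas}) into $\sum_{\lambda_j\le y}c_j^2\sim(av/\pi)y^{1/a}$ as $y\to0$. With the asymptotics of $\lambda_k$, this proves (i). \hfill$\square$

\pf{ of Theorem \ref{delay} (ii)}Write $X_{i+1}=F_i+\varepsilon_i$, where $F_i$ is the best predictor from $X_i$. The $\varepsilon_i$ are independent of the past of their block, and $E\|\varepsilon_i\|^2=s^2$. Set
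\[
\cE_n(B)=\frac1n\sum\|BX_i-F_i\|^2,\qquad U_n=\frac1n\sum X_i\otimes\varepsilon_i,\qquad\mathcal N(\lambda)=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\asymp\lambda^{-1/a}.
\]
Let $B_\lambda$ be the minimizer in $\cP(\lambda)$, and write $\mu=\mu_n$.

\emph{Step 1: empirical and true risks.} Let $0\ne\vartheta\in C_c^\infty$. The density $f$ is comparable to $(1+\omega^2)^{-p}*|\hat\vartheta|^2$, whose covariance has compact support. Hence $\|\sum Y_i\|^2\le C\sum\|Y_i\|^2$ whenever each $Y_i$ is in the span of the $i$th block. For $\lambda\ge\mu$ put $\zeta_i=(\Gamma+\lambda)^{-1/2}X_i$. Lemma \ref{gauss} then applies to $Zu=n^{-1/2}(\langle\zeta_i,u\rangle)_i$ with $\epsilon=C\mathcal N(\mu)/n$, and gives
\begin{equation}\label{conc}
E\|(\Gamma+\lambda)^{-1/2}(\Gamma_n-\Gamma)(\Gamma+\lambda)^{-1/2}\|_\infty\le C/\sqrt{\log n}.
\end{equation}
Moreover $E\cE_n(B_\mu)+\mu\|B_\mu\|_2^2=\cP(\mu)=o(n^{-1/2})$. Applying (\ref{conc}) to $B-B_\mu$, we get, uniformly in $B$,
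\begin{equation}\label{comp}
|\cE_n(B)-\cE(B)|\le o_\PP(1)\big(\cE(B)+\mu\|B\|_2^2+n^{-1/2}\big).
\end{equation}
Let $(\hat\lambda_j,o_j)$ be the eigenvalues and orthonormal eigenvectors of the matrix $(\langle X_i,X_l\rangle_W/n)$. Put $\varphi_j=n^{-1/2}\sum_io_j(i)F_i$ and $\eta_j=n^{-1/2}\sum_io_j(i)\varepsilon_i$. Then
\[
\cE_n(B_{n,w})=\sum_j\|w(\hat\lambda_j)(\varphi_j+\eta_j)-\varphi_j\|^2,\qquad
\|B_{n,w}\|_2^2=\sum_j\frac{w(\hat\lambda_j)^2}{\hat\lambda_j}\|\varphi_j+\eta_j\|^2 .
\]
Splitting the last sum at $\hat\lambda_j=\mu$ gives, for every filter,
\[
\mu\|B_{n,w}\|_2^2\le2\cE_n(B_{n,w})+4\sum_j\frac{\mu\|\varphi_j\|^2}{\mu+\hat\lambda_j}+n^{-3/2}\sum_i\|X_{i+1}\|_{L^2}^2 .
\]
The middle sum is $\min_B\{\cE_n(B)+\mu\|B\|_2^2\}=o_\PP(n^{-1/2})$. By (\ref{comp}) it therefore suffices to prove the theorem with $\cE_n$ in place of $\cE$.

\emph{Step 2: three transforms.} Let $\nu_n,\beta_n,\gamma_n$ put the masses $\sqrt n\|\varphi_j\|^2$, $\sqrt n\|\eta_j\|^2$ and $\sqrt n\langle\varphi_j,\eta_j\rangle$ at the points $n^{a/2}\hat\lambda_j$. Define $\nu[0,y]=(av/\pi)y^{1/a}$ and $\beta[y,\infty)=(\delta s^2/\pi)y^{-1/a}$. We claim that, for each $x>0$, in probability,
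\begin{equation}\label{three}
\int\frac{x\,d\nu_n}{x+y}\to\int\frac{x\,d\nu}{x+y},\qquad
\int\frac{y\,d\beta_n}{x+y}\to\int\frac{y\,d\beta}{x+y},\qquad
\int\frac{x\,d\gamma_n}{x+y}\to0 .
\end{equation}
Take $\lambda=xn^{-a/2}$. The first integral is $\sqrt n\min_B\{\cE_n(B)+\lambda\|B\|_2^2\}$, so its limit follows from (\ref{comp}) and (\ref{Pas}). By (\ref{comp}) again, the minimizer $\hat B_\lambda$ has true penalized risk $\cP(\lambda)+o_\PP(n^{-1/2})$. Equivalently,
\begin{equation}\label{close}
\|(\hat B_\lambda-B_\lambda)(\Gamma+\lambda)^{1/2}\|_2=o_\PP(n^{-1/4}).
\end{equation}

The second integral is $\sqrt n\|U_n(\Gamma_n+\lambda)^{-1/2}\|_2^2$. By (\ref{conc}) it equals $(1+o_\PP(1))n^{-3/2}\|Y\|_2^2$, with $Y=\sum\zeta_i\otimes\varepsilon_i$. The terms of $Y$ are orthogonal, so $E\|Y\|_2^2=ns^2\mathcal N(\lambda)\asymp n^{3/2}$. The Gaussian vector $(\zeta_i,\varepsilon_i)_i$ has a covariance operator of bounded norm. The Gaussian Poincar\'e inequality thus gives
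\[
\operatorname{Var}\|Y\|_2\le CE\Big(\Big\|\sum\zeta_i\otimes\zeta_i\Big\|_\infty+\sum\|\varepsilon_i\|^2\Big)=O(n).
\]
So the second integral is $(1+o_\PP(1))s^2\mathcal N(\lambda)/\sqrt n$, which has the stated limit by (i).

The third integral is $n^{-1/2}\sum\langle F_i-\hat B_\lambda X_i,\varepsilon_i\rangle$. With $B_\lambda$ in place of $\hat B_\lambda$ it is a sum of martingale differences, with variance at most $s^2\cP(\lambda)\to0$. The difference is $\sqrt n\langle\hat B_\lambda-B_\lambda,U_n\rangle_2$. It is $o_\PP(1)$ by (\ref{close}), since $\|Y\|_2/n=O_\PP(n^{-1/4})$. This proves (\ref{three}).

\emph{Step 3: conclusion.} Passing to subsequences, we may assume that (\ref{three}) holds almost surely for all rational $x$. The functions $(1+y)/(x+y)$, for rational $x\ne1$, span a dense subspace of $C[0,\infty]$. So $d\nu_n/(1+y)$ and $y\,d\beta_n/(1+y)$ converge weakly on $[0,\infty]$. Hence $\nu_n[0,y)\to\nu[0,y]$ and $\beta_n[y,\infty)\to\beta[y,\infty)$, locally uniformly in $y>0$. For truncation at $yn^{-a/2}$, $\sqrt n\cE_n$ is the sum of these two monotone functions. Its infimum therefore tends to
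\[
\min_{t>0}\Big(\frac{av}\pi t+\frac{\delta s^2}{\pi t}\Big)=\frac2\pi\sqrt{a\delta vs^2}.
\]

Next, $|\gamma_n|\le\nu_n+\beta_n$, so $y(1+y)^{-2}d\gamma_n$ has bounded total variation. Subtracting the third limit in (\ref{three}) at $1$ from that at $x$ shows that this measure tends weakly to $0$. Since $\nu$ and $\beta$ have no atoms, $\gamma_n(J')\to0$ uniformly over the subintervals $J'$ of a compact interval $J\subset(0,\infty)$. The functions $w^2$, $(1-w)^2$ and $w(1-w)$ have total variation at most $1$. So, uniformly in $w$ (read on the scale $y$), the part of $\sqrt n\cE_n(B_{n,w})$ coming from $J$ is
\[
\int_J(1-w)^2d\nu+\int_Jw^2d\beta+o(1).
\]
The remaining terms are nonnegative. With $t=y^{1/a}$, the pointwise minimizer is the increasing function $w=avt^2/(avt^2+\delta s^2)$. As $J$ increases to $(0,\infty)$, the minimum tends to
\[
\frac1\pi\int_0^\infty\frac{av\,\delta s^2}{avt^2+\delta s^2}\,dt=\frac12\sqrt{a\delta vs^2}.
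\]
This is the lower bound. For the upper bound, use this $w$ on $J$, with $w=0$ to its left and $w=1$ to its right. For large $n$ it is a filter. The limit of the remaining terms is $\nu[0,\min J]+\beta[\max J,\infty)$, which vanishes as $J$ increases. \hfill$\square$

\end{document}
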